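\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Ind}{\operatorname{Ind}}

\title{Adaptive Schur Sampling of Classical Strings\\
is Universal for Quantum Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational power of Schur sampling on classical data.
A classical computer writes a string, one symbol at a time, into qudits
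in the computational basis. After the $t$-th symbol it learns the
outcome of measuring the representation label of $S_t$. These
measurements all commute, and no other quantum operation is available.
Over a fixed alphabet the process is classically simulable. We prove
that, over a polynomial-size alphabet and with symbols chosen
adaptively, it has exactly the power of $\mathrm{BQP}$. The proof
simulates any sequence of two-qubit singlet/triplet measurements with
small multiplicative error, and then applies the universality theorem
of Rudolph and Virmani. For strings fixed in advance, the same
simulation shows that the sequence of labels cannot be sampled
classically within a constant multiplicative factor unless the
polynomial hierarchy collapses. As an application, adaptive Schur
sampling detects planted cliques of size $n^{1/2-\varepsilon}$ in
polynomial time if and only if some quantum algorithm does. Its
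restriction to qubits succeeds if and only if some classical algorithm
does. We also show that the subgroup-label problem of Havlicek, Docter,
and Khot is equivalent to efficient quantum clique detection. Whether
such a detector exists remains open.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Efficient representation-theoretic transforms are among the few known
sources of large quantum speedups. The Fourier transform over abelian
groups underlies factoring. The Schur transform also has
polynomial-size circuits~\cite{BCH06,BCH07,Bur25}, and it is a standard
tool for processing quantum data. Its value for \emph{classical} inputs
is much less clear, and several natural uses of it have turned out to
be classically simulable~\cite{HS18,HST19}.

Havlicek, Docter, and Khot~\cite{HDK26} recently tested this tool on
planted-clique detection. The input is one graph, drawn either from
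$G(n,1/2)$ or from $G(n,1/2)$ with a clique added on $k$ random
vertices. At $k=\lfloor n^{1/2-\varepsilon}\rfloor$ the two cases are
statistically almost perfectly distinguishable, but no polynomial-time
test is known. They store the graph in the computational basis and
apply the Schur transform. The representation label turns out to depend
only on the number of edges, while the Specht register keeps almost all
of the signal. They ask whether measurements of representation labels
for suitable subgroups can extract this signal efficiently.

The standard measurement of the Specht register is of this kind. It
measures the labels of the whole chain
$S_1\subset S_2\subset\cdots\subset S_N$, and its outcome is a standard
Young tableau. This leads to a question that does not depend on planted
cliques: \emph{what can be computed by measuring these labels on a
classical string?}

There are reasons to expect a classical answer. The input has no
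superposition and no entanglement. The measurements commute, and they
are the same for every problem. Each label, taken alone, can be sampled
by the Robinson--Schensted--Knuth (RSK) algorithm. Over a fixed
alphabet, the entire tableau can be sampled classically
(Section~\ref{sec:classical}). We show that the answer is nevertheless
quantum once the alphabet grows. Our results are the following.

\paragraph{Adaptive Schur sampling is universal.}
The labels can be measured as the symbols arrive, so a classical
computer may choose each symbol after seeing the earlier labels. We
call such a computer a \emph{controller}. Theorem~\ref{thm:universal}
shows that polynomial-time controllers over a polynomial-size alphabet
decide exactly the languages in $\mathrm{BQP}$. More generally, they
reproduce the acceptance probability of any polynomial-time quantum
algorithm to inverse-polynomial accuracy. Each symbol needs only
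logarithmically many bits.

\paragraph{Hardness for a fixed string.}
Section~\ref{sec:fixed} treats a string that is fixed in advance, which
corresponds to one Schur transform of one basis state. For strings of
length $N$ over $N$ symbols, no polynomial-time classical algorithm
samples the tableau within a constant multiplicative factor, unless the
polynomial hierarchy collapses (Theorem~\ref{thm:fixed}). For fixed
strings we prove neither universality nor hardness in total variation.

\paragraph{Clique detection from representation labels.}
Section~\ref{sec:clique} returns to planted cliques. Controllers over a
polynomial-size alphabet detect them exactly when quantum algorithms
do, and controllers over a fixed alphabet exactly when classical
algorithms do (Corollary~\ref{cor:clique}). An elementary construction
also shows that the subgroup problem posed in~\cite[Problem~3]{HDK26}
has a positive answer exactly when an efficient quantum detector exists
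(Proposition~\ref{prop:subgroup}).

\paragraph{Proof overview.}
A controller can only add symbols. The main step, in
Section~\ref{sec:deletion}, is to show that it can also \emph{delete} a
symbol, by writing it many more times. The deleted symbols then fill
the top rows of the Young diagram. The rows below them show the label
of the symbols that remain. Since any symbol may be deleted, the
controller can in effect measure labels of sets that are not nested,
and those measurements do not commute.

Section~\ref{sec:universal} uses deletion twice. First, an unwanted box
can be removed immediately after it appears, without changing the
state. The controller can therefore steer the diagram to any shape it
chooses. Second, the Specht module of a two-row rectangle is the
spin-zero space of a system of qubits. Deleting two symbols and
restoring the rectangle performs a singlet/triplet measurement on the
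corresponding qubits. Such measurements are universal~\cite{RV23}.

\paragraph{Related work.}
Freedman, Hastings, and Shokrian Zini~\cite{FHS21} conjectured that
singlet/triplet measurements are universal and proved the postselected
version. Rudolph and Virmani~\cite{RV23} proved the conjecture. We use
both theorems. Their protocols measure overlapping pairs of qubits. Our
contribution is to realize these protocols within one commuting family
of measurements on classical inputs. Repeating a measurement until it
gives a chosen outcome is the forced-measurement idea of Bonderson,
Freedman, and Nayak~\cite{BFN08}.

Jordan~\cite{Jor10} studied computation by permuting and recoupling
spins. Havl\'i\v{c}ek and Strelchuk~\cite{HS18} showed that the
amplitudes of the associated qubit Schur circuits can be estimated
classically. With Temme, they simulated such circuits with sparse
output distributions~\cite{HST19}. Hardness of sampling is known for
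two other processes built from the symmetric group: scattering of
distinguishable particles with intermediate
measurements~\cite{ABKM17}, and sampling from the character
table~\cite{BGHS25}. Our passage from postselection to hardness of
sampling follows Bremner, Jozsa, and Shepherd~\cite{BJS11}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Representations of the Symmetric Group}

For a partition $\lambda$ of $t$, let $S^\lambda$ be the corresponding
Specht module of $S_t$. The \emph{content} of the box in row $i$ and
column $j$ is $j-i$, and $\ct(\lambda)$ is the sum of the contents of
all boxes. We use the following standard facts~\cite{Sag01,OV96}.
\begin{enumerate}
\item[(R1)] Restricting $S^\lambda$ to $S_{t-1}$ gives one copy of
$S^\mu$ for each diagram $\mu$ obtained by removing a box. Inducing to
$S_{t+1}$ gives one copy for each diagram obtained by adding a box.
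\item[(R2)] If $\lambda/\mu$ consists of two adjacent boxes, then
$S^\mu$ occurs once in the restriction of $S^\lambda$ to $S_{t-2}$. The
transposition $(t-1\;t)$ acts on this copy by $+1$ if the boxes share a
row, and by $-1$ if they share a column.
\item[(R3)] The sum of all transpositions acts on $S^\lambda$ by the
scalar $\ct(\lambda)$.
\item[(R4)] If $S^\lambda$ occurs in
$\Ind_{S_{t-s}\times S_s}^{S_t}(S^\alpha\otimes S^\nu)$, then
$\alpha\subseteq\lambda$. If, moreover, $\lambda/\alpha$ is a translate
of a Young diagram, then that diagram is $\nu$.
\item[(R5)] Only diagrams with at most $h$ rows occur in
$(\mathbb C^h)^{\otimes t}$. The subspace of total spin zero in
$(\mathbb C^2)^{\otimes 2r}$ is isomorphic to $S^{(r,r)}$.
\end{enumerate}
Fact (R4) is a case of the Littlewood--Richardson rule, and (R5) follows
from Schur--Weyl duality.

\subsection{Schur Sampling of a Classical String}

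Let $S_t$ permute the first $t$ qudits of $(\mathbb C^d)^{\otimes N}$,
and let $\Pi^{(t)}_\lambda$ be its isotypic projectors. They are central
in the group algebra of $S_t$. Since the groups are nested, all the
projectors $\Pi^{(t)}_\lambda$ commute. A standard Young tableau is a
sequence $T=(\lambda^{(1)},\ldots,\lambda^{(N)})$ of diagrams that grows
by one box at each step. For a string $w\in[d]^N$, \emph{Schur sampling}
returns $T$ with probability
\begin{align}
  p_w(T):=\bigl\|\Pi^{(N)}_{\lambda^{(N)}}\cdots
                 \Pi^{(1)}_{\lambda^{(1)}}\ket w\bigr\|^2.
  \label{eq:schur-law}
\end{align}
Equivalently, one applies the Schur transform to $\ket w$ and measures
the label and Specht registers, the latter in the Young--Yamanouchi
basis. The multiplicity register is ignored. \emph{Weak} Schur sampling
returns only $\lambda^{(N)}$.

\begin{definition}[Controller]
A controller is a uniform randomized polynomial-time classical
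algorithm with one additional instruction. On its $t$-th use, the
instruction takes a symbol $w_t\in[d]$, appends $\ket{w_t}$ to an
initially empty register, measures $\{\Pi^{(t)}_\lambda\}_\lambda$, and
returns the outcome. The alphabet size $d$ is at most polynomial in the
input length.
\end{definition}

Fix the input and the coins of a controller. A tableau $T$ then
determines the string $w(T)$ that the controller writes when it sees
$T$, and $T$ occurs with probability $p_{w(T)}(T)$.

A quantum computer can measure $\{\Pi^{(t)}_\lambda\}_\lambda$ to
accuracy $\delta$ in time
$\operatorname{poly}(t,\log d,\log(1/\delta))$, by generalized phase
estimation~\cite{Bea97,Har05}. Hence every controller can be simulated
in quantum polynomial time.

\subsection{Singlet/Triplet Protocols}

A \emph{singlet/triplet protocol} starts with $r$ singlets
$(\ket{01}-\ket{10})/\sqrt2$. A randomized polynomial-time classical
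algorithm repeatedly chooses two of the $2r$ qubits and measures their
swap operator. The outcomes $-1$ and $+1$ are called singlet and
triplet. Later choices and the final answer may depend on all earlier
outcomes.

\begin{fact}[Rudolph and Virmani~\cite{RV23}]
\label{fact:stp}
Every promise problem in $\mathrm{BQP}$ is decided with bounded error
by a singlet/triplet protocol.
\end{fact}

Their protocols start from maximally mixed qubits, which we obtain by
using one half of each singlet.

\begin{fact}[Freedman, Hastings, and Shokrian Zini~\cite{FHS21}]
\label{fact:poststp}
Every language in $\mathrm{PostBQP}$ is decided with bounded error by a
singlet/triplet protocol with postselection on its outcomes.
\end{fact}

\section{Classically Simulable Cases}
\label{sec:classical}

We first record why a single label, or a fixed alphabet, gives no
quantum advantage. Both statements follow directly from known
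descriptions of the measurement~\cite{Kup02,BCH07}.

\begin{proposition}[One label or few symbols]
\label{prop:classical}
\leavevmode
\begin{enumerate}
\item Weak Schur sampling of a fixed string over any alphabet can be
simulated in randomized polynomial time.
\item For fixed $d$, the first $N$ labels seen by a controller can be
sampled to total variation error $\delta$ with
$\operatorname{poly}(N,\log(1/\delta))$ classical overhead.
\end{enumerate}
\end{proposition}

\begin{proof}
The rearrangements of $w$ span a permutation module, and the diagonal
of $\Pi^{(N)}_\lambda$ is constant on them. By Young's rule, the
probability of $\lambda$ is therefore proportional to
$K_{\lambda\mu}\dim S^\lambda$, where $\mu$ lists the multiplicities of
the symbols and $K_{\lambda\mu}$ is a Kostka number. This is the law of
the RSK shape of a uniformly random rearrangement of $w$.

For the second claim, let $V_\lambda$ be the irreducible
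$\mathrm U(d)$-module of highest weight $\lambda$. After $t$ steps the
Specht factor holds the basis vector of the observed tableau. The state
is thus described by a vector in $V_{\lambda^{(t)}}$, whose dimension is
at most $(t+1)^{d(d-1)/2}$. The next step tensors this vector with
$\ket{w_{t+1}}$ and projects onto a summand of
$V_{\lambda^{(t)}}\otimes\mathbb C^d$. The required Clebsch--Gordan
coefficients are computable in polynomial time~\cite{BCH07}, so the
vector can be stored and updated explicitly.
\end{proof}

\section{Deleting a Symbol by Repeating It}
\label{sec:deletion}

We describe an ideal process in which symbols can be both inserted and
deleted. We then show that a controller can simulate it.

\subsection{The Insertion--Deletion Process}

The process maintains a register, called the \emph{core}, and a set
$\Sigma$ of \emph{active} symbols. Both are initially empty. The group
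$\Sym(\Sigma)$ acts by renaming symbols in every qudit, leaving symbols
outside $\Sigma$ fixed. This action commutes with all permutations of
positions. Let $Q^\Sigma_\nu$ be its isotypic projectors. There are two
operations.
\begin{itemize}
\item \emph{Insert.} Append $\ket b$ to the core, where $b$ has never
been used. Add $b$ to $\Sigma$ and measure $\{Q^\Sigma_\nu\}_\nu$.
\item \emph{Delete $a$.} Remove $a$ from $\Sigma$ and measure
$\{Q^\Sigma_\nu\}_\nu$. No qudit is discarded.
\end{itemize}
We call the latest outcome $\nu$ the \emph{active shape}. A deleted
symbol is \emph{retired} and never becomes active again.

\begin{lemma}[Evolution of the core]
\label{lem:dynamics}
After every operation, the state of the core lies in an irreducible
$\Sym(\Sigma)$-subspace. It is therefore described, up to phase, by a
unit vector $\phi\in S^\nu$. Let $s=|\Sigma|$.
\begin{enumerate}
\item Deleting $a$ measures $\phi$ with respect to the irreducible
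summands of $S^\nu$ under $\Sym(\Sigma\setminus\{a\})$. The new vector is
the normalized projection of $\phi$.
\item An insertion gives each diagram $\nu'$ obtained by adding a box
with probability
\begin{align}
  \frac{\dim S^{\nu'}}{(s+1)\dim S^\nu}\geqslant\frac1{s+1}.
  \label{eq:insertion}
\end{align}
The new vector is the image of $\phi$ under the
$\Sym(\Sigma)$-equivariant isometry $S^\nu\to S^{\nu'}$, which is unique
up to phase.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose inductively that the state lies in a subspace $V\cong S^\nu$.
By (R1), the restriction of $V$ is multiplicity-free. Its isotypic
components are therefore irreducible, which proves the claim for
deletion.

For an insertion, note that $b$ does not occur in the old core. A
renaming $g\in\Sym(\Sigma\cup\{b\})$ maps $V\otimes\ket b$ to a space of
vectors whose last symbol is $g(b)$. The $s+1$ cosets of $\Sym(\Sigma)$
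thus give mutually orthogonal translates. Their sum is a copy of
$\Ind S^\nu$, which is again multiplicity-free. The projection from
$V\otimes\ket b$ to its summand $S^{\nu'}$ is $\Sym(\Sigma)$-equivariant.
By Schur's lemma, it is $\sqrt p$ times an equivariant isometry, for
some $p\geqslant0$. Every translate contributes $p\dim S^\nu$ to the
trace of the projector onto $S^{\nu'}$. Hence
$(s+1)p\dim S^\nu=\dim S^{\nu'}$. The inequality in
Eq.~\eqref{eq:insertion} and the uniqueness of the isometry follow from
(R1).
\end{proof}

\subsection{Reading the Active Shape from the Lower Rows}

A controller cannot measure $Q^\Sigma_\nu$ directly. It sees only the
label $\lambda$ of the entire string, which includes the retired
symbols. We identify an event on which $\lambda$ reveals $\nu$.

Fix a set $A\subseteq[d]$ of $h$ symbols. Let
$\mathcal W\subseteq(\mathbb C^d)^{\otimes t}$ be spanned by the strings
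with exactly $s$ entries outside $A$. Grouping these strings by the set
$I$ of positions of those entries gives
\begin{align}
  \mathcal W=\bigoplus_{|I|=s}\mathcal W_I
  \cong\Ind_{S_{t-s}\times S_s}^{S_t}
  \Bigl((\mathbb C^A)^{\otimes(t-s)}\otimes
        (\mathbb C^{[d]\setminus A})^{\otimes s}\Bigr).
  \label{eq:induced}
\end{align}
On $\mathcal W_I$, let $\alpha$ be the isotypic label for permutations of
the positions outside $I$, and let $\nu$ be the label for permutations
of $I$. Taking direct sums over $I$ defines two projective measurements
on $\mathcal W$. They commute with each other and with $S_t$, so
$(\lambda,\alpha,\nu)$ can be measured jointly.

Write $\low_h(\lambda)=(\lambda_{h+1},\lambda_{h+2},\ldots)$ for the part
of $\lambda$ below row $h$. For partitions $\nu$ of $s$, define
\begin{align*}
  G^\nu&:=\sum_{\lambda:\ \low_h(\lambda)=\nu}\Pi^{(t)}_\lambda,
  & G&:=\sum_{\nu\vdash s}G^\nu.
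\end{align*}
Thus $G$ is the event that exactly $s$ boxes lie below row $h$.

\begin{lemma}[The lower rows give the active shape]
\label{lem:lower-rows}
Let $\Sigma$ be a set of $s$ symbols disjoint from $A$. On the span of
the strings in $\mathcal W$ that contain each symbol of $\Sigma$ once,
\begin{align*}
  G^\nu=G\,Q^\Sigma_\nu.
\end{align*}
\end{lemma}

\begin{proof}
Consider a triple $(\lambda,\alpha,\nu)$ that occurs in $\mathcal W$. By
(R4) and (R5), $\alpha\subseteq\lambda$ and $\alpha$ has at most $h$
rows. If $s$ boxes of $\lambda$ lie below row $h$, they are all the
boxes of $\lambda/\alpha$. Then (R4) gives $\low_h(\lambda)=\nu$. Hence
$G^\nu$ is the product of $G$ and the projector onto the position label
$\nu$.

It remains to identify that projector with $Q^\Sigma_\nu$. For fixed
$I$, the entries in $I$ form a bijection from $I$ to $\Sigma$. These
bijections span the regular representation, which decomposes under
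$\Sym(I)\times\Sym(\Sigma)$ as $\bigoplus_\nu S^\nu\otimes S^\nu$. The
position and renaming labels therefore agree.
\end{proof}

The event $G$ is likely once each retired symbol has been repeated many
times. It will be important that the bound holds for every state of the
core.

\begin{lemma}[Repeated symbols fill the top rows]
\label{lem:padding}
Let $h+s\leqslant K$, $R\geqslant1$, and $t=h+s+hR$. Suppose that $hR$
fixed positions, the \emph{padding}, hold a basis state with $R$ copies
of each symbol of $A$. Suppose that the other $h+s$ positions hold any
state, possibly mixed, supported on strings with exactly $s$ entries
outside $A$. Then $G$ fails with probability at most $40K^2/R$.
\end{lemma}

\begin{proof}
If $h=0$, then $G$ is the identity, so assume $h\geqslant1$. All
probabilities below refer to the joint measurement of
$(\lambda,\alpha,\nu)$. Split the sum of all position transpositions as
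$C_A+C_B+D$. Here $C_A$ swaps two entries that both lie in $A$, $C_B$
swaps two entries outside $A$, and $D$ swaps one entry of each kind.
By (R3), these operators take the values
\begin{align*}
  C_A&=\ct(\alpha), & C_B&=\ct(\nu), &
  D&=\ct(\lambda)-\ct(\alpha)-\ct(\nu).
\end{align*}

\emph{The rows of $\alpha$ are long.}
A swap of two padding positions has expectation one if their symbols
agree, and zero otherwise. At most $Kt$ other pairs remain, and each
contributes at most one. Therefore
$\mathbb E\ct(\alpha)\leqslant hR^2/2+Kt$. On the other hand,
\begin{align*}
  \ct(\alpha)=\sum_{i=1}^h
  \left(\frac{\alpha_i(\alpha_i+1)}2-i\alpha_i\right)
  \geqslant\frac12\sum_{i=1}^h\alpha_i^2-Kt.
\end{align*}
Using $\sum_i\alpha_i\geqslant hR$ and $t\leqslant2KR$, we obtain
\begin{align*}
  \mathbb E\sum_{i=1}^h(\alpha_i-R)^2
  \leqslant\mathbb E\sum_{i=1}^h\alpha_i^2-hR^2
  \leqslant4Kt\leqslant8K^2R.
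\end{align*}
Markov's inequality gives $\Pr(\alpha_h<R/2)\leqslant32K^2/R$.

\emph{Failure makes $D$ large.}
The diagram $\lambda$ has at most $h+s\leqslant K$ rows, so each of the
$s$ boxes of $\lambda/\alpha$ has content at least $-K$. Also
$\ct(\nu)\leqslant K^2$. Hence $D+2K^2\geqslant0$. If $G$ fails, some box
of $\lambda/\alpha$ lies in the first $h$ rows. Its column exceeds
$\alpha_h$, so its content is at least $\alpha_h-K$. In that case
$D+2K^2\geqslant\alpha_h$.

\emph{The mean of $D$ is small.}
A term of $D$ that involves a padding position moves a symbol outside
$A$ into the padding. Its expectation is therefore zero. The remaining
terms act on the other $h+s$ positions. Their sum is a symmetric
nonnegative matrix with row sums $hs$ on the relevant strings. Thus
$\mathbb ED\leqslant hs\leqslant K^2$, and Markov's inequality gives
\begin{align*}
  \Pr(G\text{ fails and }\alpha_h\geqslant R/2)
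  \leqslant\frac{\mathbb E(D+2K^2)}{R/2}\leqslant\frac{6K^2}R.
\end{align*}
Adding the two estimates proves the lemma.
\end{proof}

\subsection{Simulating the Process}

The controller uses the following rules. To insert, it writes a new
symbol once. To delete $a$, it writes $R$ further copies of $a$. After
each operation it examines the current label $\lambda$. Let $h$ and $s$
be the numbers of retired and active symbols. If $\low_h(\lambda)$ has
$s$ boxes, the controller reports it as the active shape. Otherwise it
aborts.

\begin{proposition}[Simulation with multiplicative error]
\label{prop:deletion}
Consider an adaptive strategy that makes at most $K$ insertions and
deletions. Let $P(z)$ be the probability of a sequence $z$ of active
shapes in the ideal process. Let $\widetilde P(z)$ be the probability
that the controller reports $z$ without aborting. Then, for every $z$,
\begin{align*}
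  \left(1-\frac{40K^3}R\right)P(z)\leqslant\widetilde P(z)\leqslant P(z).
\end{align*}
The controller writes a string of length at most $KR$ over at most $K$
symbols.
\end{proposition}

\begin{proof}
Fix the coins of the strategy and a sequence
$z=(\nu_1,\ldots,\nu_\ell)$. These determine the operations, and hence
the string $w$. Call the positions written by insertions the core, and
the others the padding. Let $t_j$ be the length of the string after
operation $j$, and let $A_j$ and $\Sigma_j$ be the retired and active
sets at that time. Define $G_j^{\nu_j}$, $G_j$, and
$Q_j:=Q^{\Sigma_j}_{\nu_j}$ as above, each acting on the first $t_j$
qudits only. The label projectors commute, so summing
Eq.~\eqref{eq:schur-law} over the tableaux consistent with $z$ gives
\begin{align*}
  \widetilde P(z)=
  \bigl\|G_\ell^{\nu_\ell}\cdots G_1^{\nu_1}\ket w\bigr\|^2.
\end{align*}

The operators preceding $G_j^{\nu_j}$ are linear combinations of
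permutations of the first $t_j$ positions. They preserve the multiset of
symbols in that prefix. Lemma~\ref{lem:lower-rows} therefore allows us
to replace $G_j^{\nu_j}$ by $G_jQ_j$. Moreover, $Q_j$ commutes with
$S_{t_j}$, and so with $G_i$ for all $i\leqslant j$. Induction on the
number of operations yields
\begin{align}
  G_\ell^{\nu_\ell}\cdots G_1^{\nu_1}\ket w
  &=G_\ell\cdots G_1\ket\Psi,
  &\ket\Psi&:=Q_\ell\cdots Q_1\ket w.
  \label{eq:reorder}
\end{align}

The padding within the first $t_j$ positions holds symbols of $A_j$,
which $Q_j$ does not rename. Each $Q_j$ thus acts only on the core.
Consequently, $\ket\Psi$ is the tensor product of the original padding
and the unnormalized final state of the ideal process. In particular,
$\|\Psi\|^2=P(z)$, which proves the upper bound.

For the lower bound, assume $\Psi\neq0$ and fix $j$. Each $Q_i$ with
$i\leqslant j$ preserves the multiset of symbols in the first $t_j$
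positions. Each $Q_i$ with $i>j$ renames only symbols outside $A_j$.
Every string in the support of $\Psi$ therefore has exactly $|\Sigma_j|$
entries outside $A_j$ in that prefix. Lemma~\ref{lem:padding} applies to
the normalized reduced state of the prefix and gives
\begin{align*}
  \|(I-G_j)\Psi\|^2\leqslant\frac{40K^2}R\,\|\Psi\|^2.
\end{align*}
The projectors $G_j$ commute, so
$G_\ell\cdots G_1\geqslant I-\sum_j(I-G_j)$. Combining this inequality
with Eq.~\eqref{eq:reorder} completes the proof.
\end{proof}

\section{Adaptive Schur Sampling is Universal}
\label{sec:universal}

We now compute with the insertion--deletion process. By
Lemma~\ref{lem:dynamics}, it is enough to follow the active shape $\nu$
and the vector $\phi\in S^\nu$.

\subsection{Forcing a Box}

To \emph{force} a chosen addable box, insert a new symbol. If the wrong
box appears, delete that symbol and try again. Abort after $J$
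unsuccessful trials.

\begin{lemma}[Unsuccessful trials are harmless]
\label{lem:forcing}
With $s$ active symbols, forcing a box succeeds with probability at
least $1-e^{-J/(s+1)}$. This probability does not depend on $\phi$. On
success, $\phi$ is mapped by the equivariant isometry
$S^\nu\to S^{\nu'}$, where $\nu'$ is the chosen shape.
\end{lemma}

\begin{proof}
An insertion with outcome $\nu''$ places $\phi$ in the summand $S^\nu$ of
$S^{\nu''}$. Deleting the new symbol then returns $\nu$ with certainty
and restores $\phi$ up to phase. Each trial therefore succeeds with the
probability in Eq.~\eqref{eq:insertion}, independently of the earlier
ones.
\end{proof}

\subsection{Singlet/Triplet Measurements in a Rectangle}

Suppose that the active shape is $(r,r)$. By (R5), we may regard $\phi$
as a spin-zero state of $2r$ qubits, one for each active symbol.
Exchanging two symbols acts as the swap of their qubits.

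\begin{lemma}[Preparation and measurement]
\label{lem:rectangle}
Provided that every forced box is obtained, the following hold.
\begin{enumerate}
\item Starting from the empty shape, force boxes alternately in the
first and second rows until the shape is $(r,r)$. The resulting vector
is a product of $r$ singlets.
\item At shape $(r,r)$, delete two symbols $a$ and $b$, and then force
the two missing boxes. This measures the swap of qubits $a$ and $b$. The
outcome is triplet if the shape after the deletions is $(r,r-2)$, and
singlet if it is $(r-1,r-1)$. The final vector is the post-measurement
state, with the two new symbols in place of $a$ and $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $i$-th pair of forced symbols fills a column. By (R2), its
transposition acts on the vector by $-1$. The later isometries are
equivariant for the earlier symbols and preserve this eigenvalue. Up to
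phase, the product of singlets is the only state of $2r$ qubits with all
these eigenvalues.

For the second claim, (R1) and (R2) give
\begin{align*}
  S^{(r,r)}\cong S^{(r,r-2)}\oplus S^{(r-1,r-1)}
\end{align*}
under $\Sym(\Sigma\setminus\{a,b\})$, with the first summand absent when
$r=1$. The two summands are the $+1$ and $-1$ eigenspaces of $(a\;b)$.
The first deletion always gives $(r,r-1)$, since a rectangle has only
one removable box. The second measures this decomposition and leaves
the projected vector in a summand $S^\mu$.

The two forced boxes then apply an isometry $S^\mu\to S^{(r,r)}$ that is
equivariant for $\Sym(\Sigma\setminus\{a,b\})$. Since $S^\mu$ occurs only
once, this isometry is the original inclusion up to phase, after the
new symbols are identified with $a$ and $b$.
\end{proof}

\begin{theorem}[Simulation of singlet/triplet protocols]
\label{thm:stp}
Consider a singlet/triplet protocol with $2r$ qubits and at most $m$
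measurements, and let $0<\delta<1$. It can be simulated by adaptive
Schur sampling, with string length, alphabet size, and classical
overhead $\operatorname{poly}(r,m,1/\delta)$. The simulation either
aborts or reports a transcript $y$ of the protocol. If $y$ has
probability $P(y)$ in the protocol, then
\begin{align*}
  (1-\delta)P(y)\leqslant\Pr[\text{the simulation reports }y]
  \leqslant P(y).
\end{align*}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:rectangle} to prepare the singlets and to perform
each requested measurement. This forces at most $2(r+m)$ boxes, each
with fewer than $2r$ active symbols. Set
\begin{align*}
  J&=\left\lceil2r\ln\frac{4(r+m)}\delta\right\rceil,
  &K&=4(r+m)J+2m,
  &R&=\left\lceil\frac{80K^3}\delta\right\rceil.
\end{align*}
In the ideal process, the probability of reporting $y$ is $P(y)$ times
the product of the success probabilities in Lemma~\ref{lem:forcing}.
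That product is at least $1-2(r+m)e^{-J/(2r)}\geqslant1-\delta/2$. The
strategy makes at most $K$ operations. By
Proposition~\ref{prop:deletion}, the controller reproduces each of its
outcome sequences up to a further factor in $[1-\delta/2,1]$. Summing
over the sequences that report $y$ proves the claim.
\end{proof}

\subsection{Universality}

\begin{theorem}[Universality of adaptive Schur sampling]
\label{thm:universal}
Let $f$ be a uniform polynomial-time quantum algorithm with classical
input and a one-bit output, and let $\delta$ be an inverse polynomial in
the input length. There is a controller, over a polynomial-size
alphabet, whose acceptance probability is within $\delta$ of that of $f$
on every input. In particular, the languages decided by controllers with
bounded error are exactly those in $\mathrm{BQP}$.
\end{theorem}

\begin{proof}
Let $p(x)$ be the acceptance probability of $f$ on $x$. Given $x$ and a
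rational $\theta$, distinguishing $p(x)\geqslant\theta+\delta/8$ from
$p(x)\leqslant\theta-\delta/8$ is a promise problem in $\mathrm{BQP}$.
Apply Fact~\ref{fact:stp} at each point of a grid of mesh $\delta/8$,
reducing the errors by majority vote. This gives one singlet/triplet
protocol that estimates $p(x)$ within $\delta/4$, except with
probability $\delta/4$. Simulate it using Theorem~\ref{thm:stp} with
error $\delta/4$, and accept with the estimated probability, rounded to
within $\delta/4$. The total error is at most $\delta$. The converse
inclusion holds because the labels can be measured in quantum
polynomial time.
\end{proof}

The adaptivity can be moved from the symbols to their order. If a
controller writes at most $N$ symbols from $[d]$, prepare in advance a
basis state that contains $N$ copies of each symbol. The controller then
only chooses which unused qudit joins the measured set next. In this
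form, the initial state is a fixed classical string that depends only on
$N$ and $d$. The entire computation is an adaptively chosen nested chain
of label measurements.

\section{Schur Sampling of a Fixed String}
\label{sec:fixed}

The error in Theorem~\ref{thm:stp} is multiplicative for every
transcript, however unlikely. It therefore survives postselection.
Postselection also removes adaptivity, since one can guess the tableau
before writing the string.

\begin{theorem}[Hardness of multiplicative sampling]
\label{thm:fixed}
Fix $c\geqslant1$. Suppose that a randomized polynomial-time classical
algorithm, given any $w\in[N]^N$, outputs each tableau $T$ with
probability $q_w(T)$, where
\begin{align*}
  c^{-1}p_w(T)\leqslant q_w(T)\leqslant c\,p_w(T).
\end{align*}
Then the polynomial hierarchy collapses to its third level.
\end{theorem}

\begin{proof}
Let $L\in\mathrm{PostBQP}$. By Fact~\ref{fact:poststp} and majority
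vote, some singlet/triplet protocol decides $L$ with conditional odds at
least $4c^2$ in favor of the correct answer. Apply
Theorem~\ref{thm:stp} with $\delta=1/2$. Call a run of the resulting
controller \emph{retained} if it does not abort and the simulated
postselection succeeds. Retained runs have positive probability, and
their odds in favor of the correct answer are at least $2c^2$. By adding
unused steps, we may assume that the controller writes exactly $N$
symbols from $[N]$, where $N$ is a power of two.

Now consider the following classical algorithm. Draw the controller's
coins, and choose $N$ independent uniform elements of $[N]$. Discard the
run unless they are the successive row indices of a standard tableau
$T$. Run the controller with $T$ as its sequence of labels, obtaining the
string $w(T)$. Call the assumed sampler once on $w(T)$. Keep the run only
if the sampler returns $T$ and the controller's run is retained, and
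output the controller's answer.

For fixed coins, a retained tableau $T$ is kept with probability
$N^{-N}q_{w(T)}(T)$. In the true experiment it occurs with probability
$p_{w(T)}(T)$. The factor $N^{-N}$ cancels on conditioning, and the
sampler changes the odds by a factor of at most $c^2$. A kept run is
therefore correct with probability at least $2/3$.

This proves $\mathrm{PostBQP}\subseteq\mathrm{PostBPP}$. Since
$\mathrm{PostBQP}=\mathrm{PP}$~\cite{Aar05}, the polynomial hierarchy
collapses to its third level~\cite{BJS11}.
\end{proof}

By Proposition~\ref{prop:classical}, each individual shape
$\lambda^{(t)}$ is easy to sample. The hardness lies in the correlations
between the shapes.

\section{Clique Detection from Representation Labels}
\label{sec:clique}

Fix $0<\varepsilon<1/2$ and $k=\lfloor n^{1/2-\varepsilon}\rfloor$. Let
$P_0=G(n,1/2)$, and let $P_1$ add a clique on a uniformly random set of
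$k$ vertices. Write $P_b[f]$ for the probability that an algorithm $f$
accepts one graph drawn from $P_b$. We say that $f$ \emph{detects} if
$P_1[f]-P_0[f]\geqslant\eta$ for some constant $\eta>0$ and all large
$n$. It is conjectured that no polynomial-time algorithm detects,
whether classical or quantum; see~\cite{HDK26,SSW26}.

\subsection{The Chain of Symmetric Groups}

\begin{corollary}[Detection by adaptive Schur sampling]
\label{cor:clique}
\leavevmode
\begin{enumerate}
\item Some controller over a polynomial-size alphabet detects if and
only if some uniform polynomial-time quantum algorithm detects.
\item Some controller over a fixed alphabet detects if and only if some
uniform randomized polynomial-time algorithm detects.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, use Theorem~\ref{thm:universal} with $\delta=1/n$
and the quantum simulation of controllers. For the second, use
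Proposition~\ref{prop:classical} and the fact that every randomized
algorithm is a controller.
\end{proof}

In particular, measuring the Specht register of the edge qubits in the
Young--Yamanouchi basis, followed by efficient classical processing,
cannot give a superpolynomial advantage. This remains true if the edges
are ordered adaptively. By contrast, a symbol from a polynomial-size
alphabet fits in a block of $O(\log n)$ qubits. The groups that permute
such blocks are again groups of qubit permutations. On an adaptively
written encoding of the graph, their labels are as powerful as any
efficient quantum measurement.

\subsection{A Single Subgroup}

Havlicek, Docter, and Khot~\cite[Problem~3]{HDK26} ask for groups $H_n$
of permutations of the set of $n$-vertex graphs with three properties.
\begin{enumerate}
\item Every element of $H_n$ preserves the number of $k$-cliques.
\item A uniform polynomial-time quantum algorithm measures the
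$H_n$-isotypic label of $\ket x$, with total variation error $o(1)$ when
$x\sim P_b$, for both $b=0$ and $b=1$.
\item A uniform polynomial-time classical test of this label detects.
\end{enumerate}
Here the action itself may be chosen, which makes the problem much
easier to characterize. An entire algorithm can be placed in the
definition of one involution.

\begin{proposition}[The subgroup problem is equivalent to detection]
\label{prop:subgroup}
Such groups exist if and only if some uniform polynomial-time quantum
algorithm detects. In that case they can be chosen to have order at most
two.
\end{proposition}

\begin{proof}
The last two properties give a quantum detector. Conversely, suppose
that $f$ detects. Let $\tau$ exchange vertices $1$ and $2$. Given $x$,
resample all edges at vertex $n$, apply $\tau$ with probability $1/2$,
and run $f$. Let $p(x)$ be the resulting acceptance probability, and set
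\begin{align*}
  \theta(x)&:=\sum_{j=3}^{n-1}2^{2-j}x_{\{j,n\}},
  &g(x)&:=\begin{cases}\tau x,&p(x)>\theta(x),\\
                       x,&\text{otherwise}.\end{cases}
\end{align*}
Both $p$ and $\theta$ are invariant under $\tau$. Hence $g^2=1$, and $g$
preserves clique counts. Take $H_n=\{1,g\}$. On $\ket x$, the nontrivial
label has probability $\frac12\mathbf1[g(x)\neq x]$.

The planted set avoids $\{1,2,n\}$ with probability $1-o(1)$. On this
event, and always under $P_0$, the edges at vertex $n$ are uniform and
independent of the others. Then $\theta(x)$ is independent of $p(x)$ and
uniform on a grid of mesh $2^{3-n}$ in $[0,1)$. Also $\tau x\neq x$ with
probability $1-o(1)$. Under $P_b$, the nontrivial label therefore has
probability
\begin{align*}
  \tfrac12\mathbb E_{P_b}\,p(x)+o(1)=\tfrac12P_b[f]+o(1),
\end{align*}
so accepting on this label detects.

The same independence shows that $|p(x)-\theta(x)|>1/n$ with probability
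$1-o(1)$. For such $x$, repeated runs of $f$ compute the bit
$\mathbf1[p(x)>\theta(x)]$ coherently with exponentially small error.
This bit has the same value on $x$ and $\tau x$, so it can be erased
after it controls $\tau$. We can thus apply $g$ controlled on an ancilla,
and a Hadamard test measures the label.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined the power of adaptive Schur sampling on classical strings
at two alphabet sizes. Over a fixed alphabet, polynomial-time
controllers decide exactly the languages in $\mathrm{BPP}$. Over a
polynomial-size alphabet, they decide exactly those in $\mathrm{BQP}$.
Repeating a symbol separates it from the rest of the diagram, and this
lets a commuting chain of measurements simulate noncommuting ones.

For planted cliques, these results give neither a detector nor a
hardness proof. They show that restricting attention to these
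symmetry-adapted measurements loses no generality. Conversely, a
superpolynomial lower bound for all controllers would be a lower bound
for all quantum algorithms.

\subsection{Open directions}

\paragraph{Robust hardness without adaptivity.}
Theorem~\ref{thm:fixed} requires multiplicative accuracy. Is Schur
sampling of a fixed string also hard within small total variation
error? Our universality proof uses polynomially many rounds of feedback,
and we do not know how many are necessary.

\paragraph{Intermediate alphabets.}
The simulation in Proposition~\ref{prop:classical} stores $N^{O(d^2)}$
amplitudes, whereas our construction spends a new symbol on every
insertion. It would be interesting to know whether a slowly growing
alphabet already gives a superpolynomial advantage.

\end{document}
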